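# SplitM: Homogeneous Momentum for Convex Optimization with a Black-Box Variable Preconditioner

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive optimizers rescale their updates by a gain that changes at every step. We study convex optimization when the only known property of this gain is that each rescaled vector has relative error at most $\delta<1$ with respect to some fixed, unknown Euclidean metric. Put $b=\arccos(\delta)/\pi$. Our method, SplitM, applies the gain between two momentum filters with power-law kernels. After $N$ gradients, its error is $O(N^{-b})$ on Lipschitz convex objectives, also with stochastic subgradients, and $O(N^{-1-2b})$ on smooth convex objectives. On smooth strongly convex objectives with condition number $\kappa$, it needs $O(\kappa^{1/(1+2b)}\log(1/\varepsilon))$ gradients. Acceleration therefore survives for every $\delta<1$, however the gain varies. For fixed $\delta$ and large dimension, all three bounds are optimal up to constants among deterministic methods that see the gain only through its action on vectors. In the same model, time-invariant linear momentum with a bounded number of buffers loses acceleration for every $\delta>0$.

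## 1 Introduction

Modern optimizers combine momentum with a scaling of the update. In a fixed Euclidean metric, the best possible rates are classical. They are $N^{-1/2}$ for Lipschitz convex objectives, $N^{-2}$ for smooth convex objectives, and $\sqrt\kappa$ steps per halving of the error under smoothness and strong convexity (Nemirovski & Yudin, 1983; Nesterov, 2004). An adaptive scaling changes the metric at every step, and the proofs of these rates then break down.

The HomM optimizer [HomM] proposes homogeneity as the principle for combining the two ingredients. That paper describes Adam, RMSProp and Lion as linear momentum recursions with state-dependent gains, and it identifies the placement of the gain as a basic design choice. Its finite-time guarantees, like those of Zhou et al. (2026), concern continuous time, where a flow can be made faster by changing the clock. Discrete-time and stochastic guarantees are left open. This leads to the question studied here: counted in gradient evaluations, how much of the benefit of momentum can be kept when the gain is free to vary?

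Existing guarantees restrict the variation. AdaGrad and its accelerated versions use a monotone sequence of metrics (Duchi et al., 2011; Ene et al., 2021). Variable-metric acceleration assumes summable changes of the metric (Bonettini et al., 2016). Without such conditions, Adam can have linear regret (Reddi et al., 2018).

In numerical linear algebra, the same issue is known as inexact or variable preconditioning (Golub & Overton, 1988; Golub & Ye, 1999; Notay, 2000). To our knowledge, the worst-case bounds there are linear in $\kappa$ unless the relative error tends to zero as $\kappa$ grows. Knyazev & Lashuk (2007) show that conjugate gradients can be as slow as steepest descent when only the condition number of each preconditioned matrix is controlled. Relative errors in the gradient itself (Lessard et al., 2016; Cyrus et al., 2018) form a different model, in which the error enters before any momentum is formed.

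Our approach uses homogeneity in the *memory* of the optimizer, and it builds on several known ideas. The kernels are those of discrete fractional integration (Lubich, 1986). Yarotsky (2025) uses power-law memory, and its approximation by a few buffers, to accelerate stochastic gradient descent on quadratics. For a fixed matrix, the link between corners of the spectrum and convergence exponents comes from potential theory (Driscoll et al., 1998). Splitting a running sum into two square-root filters, with additive noise between them, is standard in differential privacy (Fichtenberger et al., 2023).

Our contributions are as follows.

**1)** *Algorithmic contributions.* We introduce SplitM, which places the gain between two power-law filters. For any gain with relative error at most $\delta<1$, we prove the rates in Table 1. No monotonicity, slow variation or independence of the gain is assumed. The method can be implemented with $O(\log^2N)$ momentum buffers.

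**2)** *Complexity contributions.* We prove matching lower bounds in large dimension for all deterministic methods with black-box access to the gain. We also show that, in this model, time-invariant linear methods with boundedly many buffers cannot accelerate.

Table 1: Optimal deterministic rates in large dimension with a black-box gain, up to constants depending on $\delta$. Here $b=\arccos(\delta)/\pi$.

| Objective | $\delta=0$ | General $\delta$ | $\delta=1/2$ |
|---|---|---|---|
| Lipschitz convex: error | $N^{-1/2}$ | $N^{-b}$ | $N^{-1/3}$ |
| Smooth convex: error | $N^{-2}$ | $N^{-1-2b}$ | $N^{-5/3}$ |
| Smooth strongly convex: gradients per halving | $\kappa^{1/2}$ | $\kappa^{1/(1+2b)}$ | $\kappa^{3/5}$ |

Section 2 defines the model and Section 3 presents the method. Section 4 states its convergence rates, and Section 5 gives a finite-memory implementation. Section 6 contains the lower bounds. The proofs are in the Appendix.

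## 2 Preliminaries

**Notation:** $|\cdot|$ is the standard Euclidean norm. For a positive definite matrix $P$, points are measured by $\|\theta\|=(\theta^\top P\theta)^{1/2}$ and gradients by $\|g\|_*=(g^\top P^{-1}g)^{1/2}$. Lipschitz, smoothness and strong convexity constants refer to these norms. The objective $f:\mathbb R^n\to\mathbb R$ has a minimizer $\theta^*$, and $f^*=f(\theta^*)$.

The optimizer does not know $P$. It has access to the following oracle.

**Definition 1.** *Let $0\le\delta<1$. A $\delta$-scaling answers each query $u\in\mathbb R^n$ with a vector $\mathcal W(u)$ such that*
$$\|\mathcal W(u)-P^{-1}u\|\le\delta\|u\|_*. \tag{1}$$
*The answer may depend on the entire past, and equal queries may receive different answers.*

Three examples show the scope of this definition.

**Variable gain matrices.** Condition (1) holds if $\mathcal W(u)=Wu$, where $W$ is symmetric, may change at every call, and satisfies $(1-\delta)P^{-1}\preceq W\preceq(1+\delta)P^{-1}$. After multiplication by a constant, this covers the element-wise gains of Adam, RMSProp and HomM when they are clipped to $[1,\Lambda]$. In that case $\delta=(\Lambda-1)/(\Lambda+1)$.

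Conversely, every answer allowed by (1) arises from such a symmetric $W$. For $P=I$, take the identity plus a multiple of a reflection, as in Knyazev & Lashuk (2007).

**Inexact solves.** Any linear or nonlinear routine that solves $Pd=u$ to relative accuracy $\delta$ in the energy norm is a $\delta$-scaling.

**Steepest descent directions.** Suppose that a norm satisfies $\|\theta\|\le\|\theta\|_X\le D\|\theta\|$. Its duality map returns $d$ with $\langle u,d\rangle=\|d\|_X^2=\|u\|_{X^*}^2$. Expanding the square in (1) shows that this is a $\delta$-scaling with $\delta^2=1-D^{-2}$.

Throughout the paper,
$$b=\frac{\arccos\delta}{\pi}\in\Big(0,\frac12\Big].$$

## 3 Split Homogeneous Momentum Optimizer

Fix a horizon $N\ge2$, a step size $h>0$ and a starting point $\theta_0$. Put $\beta=1-1/N$ and define the weights $a_j$ by
$$\sum_{j\ge0}a_jx^j=(1-\beta x)^{-b},\qquad\text{that is,}\qquad a_0=1,\quad a_j=\beta\,\frac{j-1+b}{j}\,a_{j-1}.$$
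SplitM starts from $z_1=\theta_0$. On receiving a vector $g_k$, it computes
$$
m_k=\sum_{j=1}^k a_{k-j}\,g_j,\qquad
d_k=\mathcal W(m_k),\qquad
z_{k+1}=\theta_0-h\beta\sum_{j=1}^k a_{k-j}\,d_j. \tag{2}
$$
The method has two components.

**Homogeneous memory.** Up to the horizon, $a_j$ is of order $j^{b-1}$. The transfer function is $\zeta^{-b}$ with $\zeta=1-\beta e^{i\omega}$, which is homogeneous of degree $-b$ in $\zeta$. Its phase lag is therefore at most $\pi b/2$ on every time scale. By comparison, the lag of an ordinary momentum buffer with long memory approaches $\pi/2$.

**Scaling in the middle.** The gain acts between two identical filters. Its error is proportional to the output of the first filter. The effect of that error on the regret is governed by the adjoint of the second filter. These two signals have the same energy, up to a factor $\beta^2$, so the error can be controlled even though it has no regularity in time.

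**Choice of degree.** The two filters together lag by at most $\pi b=\arccos\delta$. A $\delta$-scaling turns a vector by at most $\arcsin\delta$. Our $b$ is the largest value for which these angles sum to at most $\pi/2$. When $\delta=0$, the filters compose to a discounted sum, and (2) becomes gradient descent with a slight pull toward $\theta_0$.

## 4 Convergence of SplitM

The main estimate is a regret bound that holds along every trajectory.

**Theorem 1.** *For every $\delta$-scaling, all vectors $g_1,\dots,g_N$ and every $\theta\in\mathbb R^n$, the iterates (2) satisfy*
$$
\sum_{k=1}^N\langle g_k,z_k-\theta\rangle\le 2h\sum_{k=1}^N\|g_k\|_*^2+\frac{3N^{1-2b}}{4h(1-\delta)}\|\theta-\theta_0\|^2. \tag{3}
$$

We first apply it to nonsmooth and stochastic problems.

**Assumption 1.** *The function $f$ is convex and $\|\theta^*-\theta_0\|\le R$. Conditionally on the past, the mean of $g_k$ is a subgradient of $f$ at $z_k$. Moreover, $\mathbb E\|g_k\|_*^2\le G^2$.*

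**Corollary 1.** *Under Assumption 1, take $h=\sqrt{3/(8(1-\delta))}\,R/(GN^b)$. For every $\delta$-scaling,*
$$
\mathbb E f\Big(\frac1N\sum_{k=1}^Nz_k\Big)-f^*\le\sqrt{\frac6{1-\delta}}\;\frac{GR}{N^{b}}.
$$

The answer $d_k$ may depend on the current sample $g_k$, as the gain of Adam does. Both statements are proved in Appendix A.2.

**Assumption 2.** *The function $f$ is convex and $L$-smooth, that is, $\|\nabla f(x)-\nabla f(y)\|_*\le L\|x-y\|$ for all $x,y$.*

For smooth objectives we combine (2) with a scaled gradient step, following the linear coupling of Allen-Zhu & Orecchia (2017). For $k=1,\dots,N$, set
$$
x_k=\frac{k-1}{k+1}\theta_{k-1}+\frac2{k+1}z_k,\qquad
\theta_k=x_k-\frac1L\mathcal W(\nabla f(x_k)),\qquad
g_k=k\nabla f(x_k), \tag{4}
$$
and obtain $z_{k+1}$ from (2). Each iteration uses one gradient and two scaling calls.

**Theorem 2.** *Under Assumption 2, take $h=(1-\delta^2)/(8L)$ and put $C_\delta=12/((1-\delta)(1-\delta^2))$. For every $\delta$-scaling,*
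$$
f(\theta_N)-f^*\le\frac{C_\delta L\|\theta_0-\theta^*\|^2}{N^{1+2b}}.
$$
*If $f$ is also $\mu$-strongly convex and $\kappa=L/\mu$, then a run of length $N=\lceil(4C_\delta\kappa)^{1/(1+2b)}\rceil$ at least halves $f-f^*$. With restarts, the error is reduced by a factor $\varepsilon\in(0,1)$ within $N\lceil\log_2(1/\varepsilon)\rceil$ iterations.*

The proof is in Appendix A.3. Since $b>0$, the exponent of $\kappa$ is below one for every $\delta<1$. For example, gains that move arbitrarily within a factor of three allow the rate $\kappa^{3/5}$.

## 5 Finite-Memory Implementation

As written, (2) stores its whole history. A bank of ordinary momentum buffers is enough.

**Proposition 1.** *Fix $\delta<1$. There are positive numbers $c_i,t_i$, for $i=1,\dots,J$ with $J=O(\log^2N)$, that have the following property. Replace each of the two convolutions in (2) by the filter that maps an input $(u_k)$ to*
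$$
\sum_{i=1}^Jc_iv_{i,k},\qquad\text{where}\quad v_{i,k}=\frac{\beta v_{i,k-1}+u_k}{1+t_i},\quad v_{i,0}=0.
$$
*Then (3) holds with $3h$ in place of $2h$.*

Corollary 1 and Theorem 2 then hold with different numerical constants. The proof is in Appendix A.4.

## 6 The Price of Scaling in Optimizers

**The exponents are optimal.** A *black-box method* may request the value and one subgradient of $f$ at any point, and it may call $\mathcal W$ on any vector. It sees all answers and may perform arbitrary computations. It may know $\delta$ and the constants of the function class, but it does not know $P$.

**Theorem 3.** *Let $0\le\delta<1$ and $c=\sqrt{1-\delta^2}$. Consider a deterministic black-box method that makes at most $N\ge1$ first-order calls and at most $M$ scaling calls, and then outputs $\hat\theta\in\mathbb R^n$. Suppose that $n\ge M+2N+2$. In each case below there exist a metric $P$, a $\delta$-scaling and an objective $f$ with the stated properties.*

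*(a) For any $G,R>0$: $f$ is convex and $G$-Lipschitz, it has a minimizer with $\|\theta^*\|\le R$, and, for a suitable choice of subgradients,*
$$f(\hat\theta)-f^*\ge\sqrt{c/3}\;GR\,(N+1)^{-b}.$$

*(b) For any $L,R>0$: $f$ is a convex $L$-smooth quadratic with $\|\theta^*\|=R$, and*
$$f(\hat\theta)-f^*\ge\frac{c}{60}\,LR^2\,(N+1)^{-1-2b}.$$

*(c) For any $L,\mu>0$ with $\kappa=L/\mu>4/c$: $f$ is an $L$-smooth, $\mu$-strongly convex quadratic, and*
$$f(\hat\theta)-f^*\ge\Big(1-\big(\tfrac4{c\kappa}\big)^{1/(1+2b)}\Big)^{2N}\big(f(0)-f^*\big)>0.$$

The bounds do not depend on $M$, so additional scaling calls do not help. The objectives are the classical hard functions. The new ingredient is a metric that admits a *triangular* $\delta$-scaling, whose answers never reveal a new direction. The proof is in Appendix A.5.

**Ordinary momentum loses acceleration.** A *time-invariant linear method with $J$ buffers* consists of two linear recursions with constant real scalar coefficients and $J$ state vectors in total. The first is driven by the gradients and produces the queries to $\mathcal W$. The second is driven by the answers, produces the next iterate, and has the eigenvalue one, so that it can rest at any point. This class contains heavy ball, Nesterov's method and quasi-hyperbolic momentum with constant parameters, with the gain placed before or after the momentum.

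Identify $\mathbb R^2$ with $\mathbb C$ and take $P=I$. For $|w-1|\le\delta$, the map $\mathcal W(u)=wu$ is a $\delta$-scaling. On $f(\theta)=\frac\lambda2|\theta|^2$, the method is then a linear iteration.

**Theorem 4.** *Let $0<\delta<1$ and $0<r<1$. Suppose that this iteration has spectral radius less than $r$ for all $\lambda\in[\mu,L]$ and all $w$ with $|w-1|\le\delta$. Then*
$$1-r\le\frac{2\,(87J/\delta)^{4J}}{\kappa}.$$

For fixed $J$ and $\delta$, this is the order of gradient descent. Any polynomial acceleration within this class requires $J=\Omega(\log\kappa/\log\log\kappa)$ buffers. The proof is in Appendix A.6.

**Scope of the lower bounds.** The black-box assumption matters. A method that can multiply by $P$ can reduce $\delta$ by iterative refinement. A method that can read and store one symmetric gain matrix, as is possible for a diagonal gain, can stop adapting and run Nesterov's method in that metric. For such gains, Theorems 1 and 2 guarantee what is retained when the adaptation continues, and we do not claim that they are optimal.

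## 7 Conclusion

Under a black-box gain with relative error $\delta<1$, the single number $b=\arccos(\delta)/\pi$ determines the optimal dimension-free deterministic rates for Lipschitz convex, smooth convex and smooth strongly convex objectives. These rates are attained by a homogeneous memory with the gain placed in its middle. We have not determined the sharp dependence of the constants on $\delta$, or proved lower bounds for randomized methods. Gains without a uniform bound of the form (1), including the unclipped gain of HomM, lie outside the model.

# A Appendix

## A.1 Two Lemmas

For a summable sequence $(v_k)_{k\in\mathbb Z}$, write $\hat v(\omega)=\sum_kv_ke^{ik\omega}$. An integral without limits denotes the average over $\omega\in[-\pi,\pi]$. Given $\eta\in(0,1)$, put
$$\beta=1-\eta,\qquad\zeta=1-\beta e^{i\omega}.$$
Then $\operatorname{Re}\zeta\ge\eta$, $\eta\le|\zeta|\le2$ and $|\arg\zeta|<\pi/2$. All powers are principal powers.

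**Lemma 1.** *Let $\ell\ge2$ be an integer, $\eta=1/\ell$ and $0\le\gamma\le2$. Every vector sequence $v$ supported on $\{1,\dots,\ell\}$ satisfies*
$$\Big|\sum_kv_k\Big|^2\le3\,\ell^{1-\gamma}\int|\zeta|^{-\gamma}|\hat v|^2.$$

*Proof.* Let $w_k=\beta^{\operatorname{dist}(k,[1,\ell])}$. The difference $w_k-\beta w_{k-1}$ equals $(1-\beta^2)\beta^{1-k}$ for $k\le1$, equals $\eta$ for $2\le k\le\ell$, and vanishes for $k>\ell$. Hence
$$\int|\zeta|^2|\hat w|^2=(1-\beta^2)+(\ell-1)\eta^2\le3\eta.$$
Since $|\zeta|\ge\eta$, it follows that $\int|\zeta|^\gamma|\hat w|^2\le3\eta^{\gamma-1}$. Now apply the Cauchy–Schwarz inequality to $\sum_kv_k=\sum_kw_kv_k=\int\overline{\hat w}\,\hat v$. ∎

**Lemma 2.** *For every $\omega$,*
$$\operatorname{Re}\zeta^{-2b}-\delta|\zeta|^{-2b}\ge(1-\delta)\,\eta\,|\zeta|^{-1-2b}.$$

*Proof.* Let $F(x)=\cos(2b\arccos x)$ on $[0,1]$. At $x=\cos\vartheta$ we have $F'(x)=2b\sin(2b\vartheta)/\sin\vartheta$. This ratio is nondecreasing in $\vartheta\in(0,\pi/2]$, because $2b\le1$ and $t\cot t$ is decreasing. Thus $F$ is concave. As $F(0)=\delta$ and $F(1)=1$, we obtain $F(x)\ge\delta+(1-\delta)x$. Take $x=\operatorname{Re}\zeta/|\zeta|\ge\eta/|\zeta|$ and multiply by $|\zeta|^{-2b}$. ∎

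## A.2 Proof of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Multiply all points and answers by $P^{1/2}$, and all gradients and queries by $P^{-1/2}$. This preserves (2), (4) and the pairing between gradients and points. We may therefore assume $P=I$. After a translation, we may also assume $\theta_0=0$. Put $\eta=1/N$.

Extend $g$ by zero outside $\{1,\dots,N\}$. For all $j\in\mathbb Z$, define
$$m_j=\sum_{l\ge0}a_l\,g_{j-l},\qquad y_j=\beta\sum_{l\ge0}a_l\,g_{j+1+l}.$$
Then $m_j=0$ for $j\le0$ and $y_j=0$ for $j\ge N$. Their transforms are
$$\hat m=\zeta^{-b}\hat g,\qquad\hat y=\beta e^{-i\omega}\,\bar\zeta^{-b}\hat g.$$
Exchanging the order of summation in (2) gives
$$\sum_{k=1}^N\langle g_k,z_k\rangle=-h\sum_{j=1}^{N-1}\langle y_j,d_j\rangle.$$
By (1), we have $\langle y_j,d_j\rangle\ge\langle y_j,m_j\rangle-\frac\delta2(|y_j|^2+|m_j|^2)$. The product $\langle y_j,m_j\rangle$ vanishes outside $1\le j\le N-1$. Extending the sums to $\mathbb Z$ and using Parseval's identity, we obtain
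$$
\sum_{j=1}^{N-1}\langle y_j,d_j\rangle\ge\int\Big[\operatorname{Re}\big(\beta e^{i\omega}\zeta^{-2b}\big)-\delta|\zeta|^{-2b}\Big]|\hat g|^2. \tag{5}
$$
We have $\beta e^{i\omega}=1-\zeta$ and $|\zeta|^{1-2b}\le2$. By Lemma 2, the bracket is therefore at least $(1-\delta)\eta|\zeta|^{-1-2b}-2$.

Put $S=|\sum_kg_k|$. Lemma 1 with $\gamma=1+2b$ now yields
$$
\sum_{k=1}^N\langle g_k,z_k-\theta\rangle\le2h\sum_{k=1}^N|g_k|^2-\frac{h(1-\delta)}{3N^{1-2b}}S^2+|\theta|S.
$$
Maximizing the last two terms over $S$ gives (3). ∎

*Proof of Corollary 1.* The point $z_k$ is determined before $g_k$ is drawn, and it is square integrable by (1) and (2). Hence $\mathbb E\langle g_k,z_k-\theta^*\rangle\ge\mathbb Ef(z_k)-f^*$. By (3) and Jensen's inequality, the expected error of the average is at most
$$2hG^2+\frac{3R^2}{4h(1-\delta)N^{2b}}.$$
Substituting the stated value of $h$ proves the claim. ∎

## A.3 Proof of Theorem 2

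*Proof.* As before, assume $P=I$. Write $p=\nabla f(x_k)$ and let $d=\mathcal W(p)$ be the answer used in (4). Smoothness and (1) give
$$
f(\theta_k)-f(x_k)\le\frac{|d|^2-2\langle p,d\rangle}{2L}=\frac{|d-p|^2-|p|^2}{2L}\le-\frac{1-\delta^2}{2L}|p|^2.
$$
Let $A_k=k(k+1)/2$, so that $A_kx_k=A_{k-1}\theta_{k-1}+kz_k$. By convexity,
$$
A_{k-1}\big(f(x_k)-f(\theta_{k-1})\big)+k\big(f(x_k)-f^*\big)\le\langle p,\,A_kx_k-A_{k-1}\theta_{k-1}-k\theta^*\rangle=\langle g_k,z_k-\theta^*\rangle.
$$
Add $A_k$ times the first inequality. Since $A_k|p|^2\ge|g_k|^2/2$ and $2h=(1-\delta^2)/(4L)$, we get
$$
A_k\big(f(\theta_k)-f^*\big)-A_{k-1}\big(f(\theta_{k-1})-f^*\big)\le\langle g_k,z_k-\theta^*\rangle-2h|g_k|^2.
$$
Sum over $k$ and apply Theorem 1. The squared gradients cancel, which leaves
$$
\frac{N^2}2\big(f(\theta_N)-f^*\big)\le\frac{3N^{1-2b}}{4h(1-\delta)}|\theta_0-\theta^*|^2.
$$
This is the first claim. Under strong convexity, $|\theta_0-\theta^*|^2\le2(f(\theta_0)-f^*)/\mu$. One run therefore multiplies the error by at most $2C_\delta\kappa N^{-1-2b}\le1/2$. ∎

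## A.4 Proof of Proposition 1

*Proof.* The new filter has transfer function $\tilde A=\sum_ic_i/(\zeta+t_i)$. Suppose that
$$\sup_\omega|\tilde A-\zeta^{-b}|\le\frac1{6\sqrt N}. \tag{6}$$
Since $|\zeta|^{-b}\le\sqrt N$, this implies $|\tilde A^2-\zeta^{-2b}|\le1/2$. Inequality (5) holds for the new filter with $\tilde A^2$ in place of $\zeta^{-2b}$, and this replacement changes the bracket by at most one. The rest of the proof of Theorem 1 then gives (3) with $3h$.

To achieve (6), we use the representation
$$
\zeta^{-b}=\int_{-\infty}^\infty F(s)\,ds,\qquad F(s)=\frac{\sin\pi b}{\pi}\,\frac{e^{(1-b)s}}{\zeta+e^s}.
$$
In the strip $|\operatorname{Im}s|\le\pi/4$, the angle between $\zeta$ and $e^s$ is at most $3\pi/4$. Hence $|\zeta+e^s|\ge(|\zeta|+|e^s|)/3$. It follows that $F$ is analytic in the strip and tends to zero uniformly at its ends. Its absolute integral on each horizontal line is at most $3|\zeta|^{-b}\le3\sqrt N$.

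For a function with these properties, strip half-width $a$ and line integrals at most $I$, the trapezoidal rule with spacing $\Delta$ has error at most $2I/(e^{2\pi a/\Delta}-1)$ (Trefethen & Weideman, 2014, Theorem 5.1). A spacing of order $1/\log N$ therefore gives error at most $1/(12\sqrt N)$.

On the real axis, $|F(s)|\le Ne^{s/2}$ for $s\le0$ and $|F(s)|\le e^{-bs}$ for $s\ge0$. Discarding the nodes with $|s|>C\log N$, where $C$ depends only on $b$, costs at most another $1/(12\sqrt N)$. There remain $O(\log^2N)$ nodes $s_i$. Take $t_i=e^{s_i}$ and $c_i=\Delta e^{(1-b)s_i}\sin(\pi b)/\pi$. ∎

## A.5 Proof of Theorem 3

*Proof.* We may assume that the method makes exactly $N$ first-order calls. Put $\ell=N+1$ and $\varphi=(1-2b)\pi/2$, so that $\sin\varphi=\delta$ and $\cos\varphi=c$. The parameter $\eta\in(0,1)$ will be chosen separately in each case.

**Step 1: a triangular scaling.** Write $(1-\beta x)^{-(1-2b)}=\sum_{j\ge0}\tau_jx^j$. Let $T$ be the upper triangular $\ell\times\ell$ matrix with $T_{ij}=\tau_{j-i}$ for $j\ge i$, and let $B=(T+T^\top)/2$. For $v\in\mathbb C^\ell$,
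$$v^*Tv=\int\bar\zeta^{-(1-2b)}|\hat v|^2.$$
The argument of the integrand is at most $\varphi$ in absolute value. Consequently,
$$
c\int|\zeta|^{-(1-2b)}|\hat v|^2\le v^*Bv\le\int|\zeta|^{-(1-2b)}|\hat v|^2, \tag{7}
$$
and $|\operatorname{Im}v^*Tv|\le(\delta/c)\,v^*Bv$.

Thus $B$ is positive definite, with unit diagonal. Moreover, $B^{-1/2}TB^{-1/2}=I+K$, where $K$ is real, skew-symmetric and of operator norm at most $\delta/c$. For real $v$,
$$
\big|c^2(I+K)v-v\big|^2=\delta^4|v|^2+c^4|Kv|^2\le\delta^2|v|^2. \tag{8}
$$

Let $E=[e_1,\dots,e_\ell]$ be an $n\times\ell$ matrix with orthonormal columns, to be chosen below. Define
$$
P^{-1}=I+E(B-I)E^\top,\qquad\mathcal W(u)=c^2\big(u+E(T-I)E^\top u\big).
$$
Both maps preserve the range of $E$ and its orthogonal complement. Condition (1) holds on the range by (8), and on the complement because $1-c^2\le\delta$. Hence $\mathcal W$ is a $\delta$-scaling.

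**Step 2: the objectives.** Write $x=E^\top\theta$. For (a), we use
$$f_1(\theta)=G\max\{x_1,\dots,x_\ell,-\rho\},\qquad\rho>0.$$
The oracle returns the gradient of the first maximizing piece.

For (b) and (c), let $\Sigma$ be the $\ell\times\ell$ matrix with $\Sigma_{ij}=\beta^{|i-j|}/(1-\beta^2)$, so that $v^*\Sigma v=\int|\zeta|^{-2}|\hat v|^2$. Its inverse $H$ is tridiagonal, with
$$x^\top Hx=(1-\beta^2)x_1^2+\sum_{j=2}^\ell(x_j-\beta x_{j-1})^2.$$
We use
$$f_2(\theta)=\tfrac12|\theta|^2+\tfrac12x^\top(H-I)x-x_1.$$

**Step 3: hiding the last direction.** Choose $e_k$ when the method announces its $k$-th first-order query, and choose $e_\ell$ when it announces its output. In each case take a unit vector orthogonal to the earlier $e_j$ and to every vector announced so far, including the current one and all scaling queries. There are at most $M+2N+1$ constraints, so such a vector exists.

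These choices allow every call to be answered consistently with the final $E$. At the $k$-th first-order query, we have $x_j=0$ for all $j\ge k$. The value and the returned gradient of $f_1$ or $f_2$ then depend only on the query and on $e_1,\dots,e_k$.

A scaling query made after $k$ first-order calls is orthogonal to $e_{k+1},\dots,e_\ell$. Since $T$ is upper triangular, its answer also depends only on the query and on $e_1,\dots,e_k$.

The method is deterministic, so it produces the same calls on the completed instance. Its output satisfies $x_\ell=0$.

**Step 4: proof of (a).** Take $\eta=1/\ell$. Since $\|e_j\|_*^2=B_{jj}=1$, the function $f_1$ is $G$-Lipschitz. Lemma 1 with $\gamma=1-2b$ and (7) give
$$(\mathbf 1^\top v)^2\le\frac{3\ell^{2b}}{c}\,v^\top Bv\qquad\text{for all }v\in\mathbb R^\ell.$$
Therefore $\mathbf 1^\top B^{-1}\mathbf 1\le3\ell^{2b}/c$.

With $\rho=R\sqrt{c/3}\,\ell^{-b}$, the minimizer $\theta^*=-\rho E\mathbf 1$ satisfies $\|\theta^*\|\le R$ and $f_1(\theta^*)=-G\rho$. The output has $f_1(\hat\theta)\ge Gx_\ell=0$. This proves (a).

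**Step 5: proof of (b) and (c).** We have $\eta^{1+2b}\le|\zeta|^{1+2b}\le4$. By (7), $c\eta^{1+2b}\Sigma\preceq B\preceq4\Sigma$. Inverting these inequalities gives
$$c\eta^{1+2b}B^{-1}\preceq H\preceq4B^{-1}.$$
On the complement of the range of $E$, both $P$ and the Hessian of $f_2$ are the identity. Thus, in the metric $P$, the function $f_2$ is $4$-smooth and $c\eta^{1+2b}$-strongly convex.

Its minimizer is $Ex^*$, where $x^*$ is the first column of $\Sigma$, and $f_2(0)-f_2^*=\Sigma_{11}/2$. At the output, $x_\ell=0$ and the Cauchy–Schwarz inequality give
$$
f_2(\hat\theta)-f_2^*\ge\tfrac12(x-x^*)^\top H(x-x^*)\ge\frac{(x^*_\ell)^2}{2\Sigma_{\ell\ell}}=(1-\eta)^{2N}\big(f_2(0)-f_2^*\big). \tag{9}
$$

For (c), take $\eta=(4/(c\kappa))^{1/(1+2b)}$ and use the objective $\frac L4f_2$ throughout the construction.

For (b), take $\eta=1/\ell$, so that $(1-\eta)^{2N}\ge e^{-2}$. Use $\frac L4f_2$ with its linear term rescaled so that $\|\theta^*\|=R$. The rescaling does not depend on $E$ and preserves (9). Strong convexity gives $f(0)-f^*\ge\frac c8LR^2\ell^{-1-2b}$. Since $8e^2<60$, statement (b) follows. ∎

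## A.6 Proof of Theorem 4

*Proof.* The two recursions form a cascade, which is closed by the scalar feedback $g=\lambda\theta$. The characteristic polynomial of the iteration therefore has the form $D(z)+\lambda wQ(z)$. Here $D$ and $Q$ are real polynomials, $D$ is monic of degree $J$, $D(1)=0$ and $\deg Q<J$. By hypothesis, this polynomial has no root with $|z|\ge r$ for any admissible $\lambda$ and $w$. In particular, $Q(1)\ne0$.

In the variable $s=(z-r)/(z+r)$, define
$$\Phi(s)=\frac{D(z)+LQ(z)}{D(z)+\mu Q(z)}.$$
Its $J$ zeros and $J$ poles, listed together as $s_1,\dots,s_{2J}$ without cancellation, lie in the open left half-plane. The function $\Phi$ is positive on $(0,\infty)$. It satisfies $\Phi(1)=1$ and $\Phi(\sigma)=\kappa$, where $\sigma=(1-r)/(1+r)$.

Suppose that $\Phi(s)=-q$ for some $s$ with $\operatorname{Re}s\ge0$ and some $q\ne-1$. Then the corresponding $z$ has $|z|\ge r$ and is a root of
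$$D+\frac{L+\mu q}{1+q}\,Q. \tag{10}$$
For $q>0$ the coefficient of $Q$ lies in $[\mu,L]$, which is excluded. Hence $\sqrt\Phi$ maps the right half-plane into itself. By the Schwarz–Pick lemma, the slope $\chi(t)=-t\Phi'(t)/\Phi(t)$ is at most $2$ for all $t>0$.

Let $\nu(t)$ be the number of poles of modulus less than $t$ minus the number of such zeros, and put
$$\epsilon(t)=\sum_{j=1}^{2J}\min\Big\{\frac t{|s_j|},\frac{|s_j|}t\Big\}.$$
Since $|t-s_j|\ge\max\{t,|s_j|\}$, logarithmic differentiation gives $\chi(t)\le\nu(t)+\epsilon(t)$.

We claim that $\epsilon(t)\le\delta/16$ implies $\nu(t)\le1$. Suppose instead that $\nu=\nu(t)\ge2$, and take $s=te^{i\pi/\nu}$, so that $\operatorname{Re}s\ge0$. Compare the linear factors of $\Phi$ at $s$ and at $t$, using $|\log(1-x)|\le2|x|$ for $|x|\le1/2$. This gives
$$\Phi(s)=\Phi(t)(s/t)^{-\nu}e^\xi=-\Phi(t)e^\xi,\qquad|\xi|\le4\epsilon(t)\le\delta/4.$$
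Put $\lambda=(L+\mu\Phi(t))/(1+\Phi(t))\in[\mu,L]$. For $q=\Phi(t)e^\xi$, the coefficient of $Q$ in (10) equals $\lambda w$, where
$$w=\frac{1+a(e^\xi-1)}{1+a'(e^\xi-1)}\qquad\text{for some }a,a'\in[0,1].$$
Since $|e^\xi-1|\le\delta/2$, we have $|w-1|\le\delta$. This contradicts the hypothesis and proves the claim.

For every $t>0$ we therefore have
$$\chi(t)\le1+\epsilon(t)+\mathbf 1\{\epsilon(t)>\delta/16\}.$$
With respect to the measure $dt/t$, the integral of $\epsilon$ over $(0,\infty)$ is $4J$. If $\epsilon(t)>\delta/16$, then one of its terms exceeds $\delta/(32J)$. The set of such $t$ thus has measure at most $4J\log(32J/\delta)$. Consequently,
$$
\log\kappa=\int_\sigma^1\chi(t)\,\frac{dt}t\le\log\frac1\sigma+4J\log\frac{32eJ}\delta.
$$
The theorem follows from $1-r\le2\sigma$ and $32e<87$. ∎
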